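# Sharp Thresholds for Schatten-$p$ Matrix Completion with a Guaranteed Number of Entries per Row and Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion of a real $d\times d$ matrix of fixed rank $r$ with Gaussian factors by Schatten-$p$ minimization, for fixed $0<p<1$ and $d\to\infty$. The $m=O(d\log d)$ observed positions are uniformly distributed, subject to every row and column containing at least $k$ of them. For $k=r$, this is the model in which Kümmerle and Sigl observed that harmonic mean iteratively reweighted least squares (`HM-IRLS`) succeeds with barely more than $r(2d-r)$ entries.

First, we show that this observation has no asymptotic counterpart for exact recovery: for $k=r$, every decoder needs more than $\frac12d\log d$ entries. Secondly, Schatten-$p$ minimization has the sharp threshold $\max\{\frac12,2-\frac1p\}\,d\log d$ in this model, which is optimal exactly for $p\le\frac23$. Thirdly, one more entry per row and column can remove the logarithm. For fixed $k>r$ and $p<\frac{k-r+1}{k-r+2}$, $O(d)$ entries suffice for any fixed success probability below one. Above this exponent, the threshold is again of order $d\log d$, and we determine its constant. The statements on Schatten-$p$ minimization concern global minimizers, not the iterates of an algorithm.

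## 1 Introduction

In matrix completion, a rank-$r$ matrix $X_0\in\mathbb R^{d\times d}$ has to be reconstructed from its entries on a set $\Omega$ of $m$ positions. Such a matrix has $d_f=r(2d-r)$ degrees of freedom. Nuclear norm minimization [CR09] recovers $\mu$-incoherent matrices from $O(\mu rd\log d)$ uniformly sampled entries [Y+26]. Under uniform sampling the logarithm is unavoidable, since otherwise some row is not observed at all [CT10].

Kümmerle and Sigl [KS18] designed `HM-IRLS` to solve the non-convex program
$$\min_X\|X\|_{S_p}^p\quad\text{subject to}\quad P_\Omega X=P_\Omega X_0,\qquad 0<p<1,\tag{1}$$
and its analogue for general measurements. One of their three main findings is empirical: for small $p$, recovery is almost certain once the oversampling factor $\rho=m/d_f$ slightly exceeds one. In these experiments, $\Omega$ is resampled until each row and column contains at least $r$ positions [KS18, Section 5.1], which removes the obstruction of [CT10]. Their recovery theorems require a null space property that fails for matrix completion, and they leave an extension open [KS18, Remark 10].

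It is therefore natural to ask whether a bounded oversampling factor can suffice under this sampling rule, and how the answer depends on $p$.

### 1.1 Contribution of this paper

We answer this for exact recovery of fixed-rank matrices with Gaussian factors as $d\to\infty$. We allow any fixed quota $k\ge r$ per row and column, and set $p_k=\frac{k-r+1}{k-r+2}$. Within the range $m=O(d\log d)$, the results are as follows.

| Quota | Exponent | Entries needed for $X_0$ to be the unique minimizer of (1) |
|---|---|---|
| $k=r$ | $0<p\le 2/3$ | $(\frac12+o(1))\,d\log d$, and no decoder needs fewer |
| $k=r$ | $2/3<p<1$ | $(2-\frac1p+o(1))\,d\log d$ |
| $k>r$ | $0<p<p_k$ | $O(d)$, for any fixed success probability below one |
| $k>r$ | $p_k\le p<1$ | $\big(1-(k-r+1)\frac{1-p}{p}+o(1)\big)\,d\log d$ |

The lower bounds come from two local configurations. One is an observed entry whose row and column both contain only $r$ observations. The other is a sparsely observed row whose equations are nearly singular, so that (1) gains by violating the rank constraint. Most of the work goes into the matching upper bounds.

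### 1.2 Outline

Section 2 fixes the model. Section 3 states the results and compares them with earlier work, and Section 4 proves them. The appendices contain the estimates on the sampling pattern.

## 2 Notation and background

### 2.1 General notation and Schatten-$p$ quasi-norms

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_{S_p}^p=\sum_j\sigma_j(X)^p$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. For $p\le1$, the functional $\|\cdot\|_{S_p}^p$ is subadditive [McC67], and $\|X\|_{S_1}\le\|X\|_{S_p}$.

If a set $F$ has at most $b$ positions in each row and column, every sign matrix supported on $F$ has spectral norm at most $b$. Hence
$$\sum_{(i,j)\in F}|E_{ij}|\le b\,\|E\|_{S_1}\quad\text{for all }E.\tag{2}$$

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Constants $c,C>0$ may depend on all fixed parameters and may change from line to line.

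### 2.2 Problem setting

Fix integers $k\ge r\ge1$ and an invertible diagonal matrix $\Sigma\in\mathbb R^{r\times r}$. Let $X_0=UV^T$, where $U,V\in\mathbb R^{d\times r}$ have independent rows $u_i\sim N(0,\Sigma^2)$ and $v_j\sim N(0,\mathbf I_r)$. In [KS18], the diagonal of $\Sigma$ is itself Gaussian. Our results extend to that case by conditioning on $\Sigma$ and dominated convergence.

For $kd\le m\le d^2$, let $\mathcal A$ be the family of $m$-subsets of $[d]^2$ with at least $k$ positions in each row and column. The pattern $\Omega$ is uniform on $\mathcal A$ and independent of $X_0$. The minimum in (1) is over real matrices. We put
$$\lambda=\frac md,\qquad q=\frac m{d^2},\qquad a=k-r+1,\qquad\beta=\frac p{1-p}.$$
Then $p<p_k$ is equivalent to $\beta<a$.

We regard $\Omega$ as a bipartite graph on the rows and columns. A vertex $x$ carries the *label* $g_x$, equal to the corresponding $u_i$ or $v_j$, and we set $n_x=1+|g_x|$. By the law of large numbers, w.h.p.
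$$U^TU=d(\Sigma^2+o(1)),\qquad V^TV=d(\mathbf I_r+o(1)),\qquad\sum_x|g_x|^4\le Cd.\tag{3}$$

**Example.** The following heuristic explains the constant $2-1/p$. Let $k=r=1$, and suppose that row $i$ is observed only in column $j$. Setting its unobserved entries to zero lowers $\sigma_1^p$ by about $d^{p-1}$ and creates a second singular value of about $|v_j|$. For $\lambda=c\log d$, there are about $d^{1-c}$ such rows, so the smallest relevant $|v_j|$ is about $d^{c-1}$. The change pays off if $p(c-1)<p-1$, that is, if $c<2-1/p$.

## 3 Recovery results

### 3.1 Lower bounds

The first bound applies to every method, including `HM-IRLS` with any exponent and any smoothing rule.

**Theorem 1.** *Let $k=r$ and $rd\le m\le\frac12d\log d$. For any measurable decoders $\mathcal D_d$, the probability that $\mathcal D_d(\Omega,P_\Omega X_0)=X_0$ tends to zero.*

The second is specific to the Schatten-$p$ objective.

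**Theorem 2.** *Let $k\ge r$, $p_k<p<1$ and $\delta>0$ be fixed. If $kd\le m\le(1-a/\beta-\delta)\,d\log d$, then w.h.p. $X_0$ is not a minimizer of (1).*

### 3.2 Matching upper bounds

Define
$$c^*(p,k)=\begin{cases}\max\{\frac12,\,2-\frac1p\}&\text{if }k=r,\\[2pt] \max\{0,\,1-a/\beta\}&\text{if }k>r.\end{cases}$$
Note that $1-a/\beta=2-1/p$ when $k=r$.

**Theorem 3.** *Let $k\ge r$ and $0<p<1$ be fixed, and let $m=O(d\log d)$. Then $X_0$ is w.h.p. the unique minimizer of (1) in each of the following cases:*

*(i) $k>r$, $p<p_k$ and $m/d\to\infty$, however slowly;*

*(ii) $m\ge(c^*(p,k)+\delta)\,d\log d$ for a fixed $\delta>0$.*

For a fixed oversampling factor, we obtain a dichotomy.

**Corollary 4.** *Let $m=\lfloor\rho d_f\rfloor\ge kd$ with $\rho$ fixed.*

*(i) If $k=r$ or $p>p_k$, the probability that $X_0$ is the unique minimizer of (1) tends to zero, for every $\rho$.*

*(ii) If $k>r$ and $p<p_k$, then for each $\delta>0$ there is $\rho_0$ such that, for every $\rho\ge\rho_0$, this probability is at least $1-\delta$ for all large $d$.*

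### 3.3 Discussion and comparison with existing results

Null space guarantees for Schatten-$p$ minimization [MBS15] and for IRLS [KS18, KMS26] do not cover entrywise sampling. For matrix completion, [KMV21] proves local quadratic convergence of a log-determinant IRLS method, with a number of samples that includes the logarithmic factor. Krämer [Kr25] shows that Schatten-$p$ objectives need not reveal a solution of minimal rank. Theorems 2 and 3 locate the failure of (1) in a random model.

With $O(d)$ entries, the methods of [KMO10] and [GLZ17] approximate incoherent matrices of fixed rank to any fixed accuracy. Algebraic criteria [KTT15, PBN16] describe patterns that determine a generic matrix, but do not compare its quasi-norm with that of completions of higher rank. We know of no earlier guarantee for exact recovery by (1) from $O(d)$ entries. The parameter count behind Theorem 1 is standard in the algebraic literature. What we add is the sample size at which this obstruction disappears.

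Our proofs use several established techniques: switching arguments [McK85], the removal of high degrees before a spectral estimate [FO05, KMO10], the decomposition of a sparse graph into a core and small components [AK97], and the maximal volume principle [GT01].

The lower bounds do not contradict the experiments of [KS18], which use moderate dimensions and accept a relative error of $10^{-3}$. Indeed, Lemma 9 shows that minimizers have vanishing relative error once $m/d\to\infty$. We do not prove that the iterates of `HM-IRLS` attain the thresholds of Theorem 3, or that $\rho_0$ is close to one. Whether $O(d)$ entries suffice for $k>r$ and $p=p_k$ also remains open.

## 4 Theoretical analysis

### 4.1 Basic properties of the sampling model

The quota may be met only with very small probability under uniform sampling, so we estimate the conditioned model directly. The next two lemmas are proved in Appendix A.

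**Lemma 5.** *Let $k\le\lambda=O(\log d)$. The following hold w.h.p.*

*(i) All degrees are $O(\log d)$.*

*(ii) If $\lambda\le(1-\delta)\log d$ for a fixed $\delta>0$, at least $de^{-\lambda}/\log d$ rows have degree $k$.*

*(iii) If $k=r$ and $\lambda\le\frac12\log d$, some edge joins two vertices of degree $r$.*

**Lemma 6.** *Let $\lambda\to\infty$ with $\lambda=O(\log d)$, and let $F,Q$ be disjoint sets of positions.*

*(i) If $|F|+|Q|\le m/2$, then $\mathbb P(Q\subset\Omega\mid F\subset\Omega)\le\bar q^{|Q|}$, where $\bar q=(1+C/\lambda)q\le2q$.*

*(ii) If $|F|\le d$ and $cd\le|Q|\le d^2/\lambda$, then, uniformly in $\theta\in[0,\frac12]$,*
$$\mathbb P\big(|\Omega\cap Q|\le\theta q|Q|\ \big|\ F\subset\Omega\big)\le\exp\big(-(1-\theta+\theta\log\theta-o(1))\,q|Q|\big).$$

### 4.2 Proofs of the lower bounds

*Proof of Theorem 1.* Condition on a pattern with an edge $(i,j)$ as in Lemma 5(iii), and on all labels except $u_i$ and $v_j$. Almost surely the remaining labels on each side span $\mathbb R^r$, so different pairs $(u_i,v_j)$ give different matrices $X_0$.

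Only $2r-1$ observations depend on this pair. They form a polynomial map $\varphi:\mathbb R^{2r}\to\mathbb R^{2r-1}$, which is injective on the measurable set where the decoder succeeds. Outside a null set, the Jacobian of $\varphi$ has locally constant rank below $2r$. There, $\varphi$ is a coordinate projection with nontrivial fibers in suitable local coordinates. The success set meets each fiber at most once, so it is null by Fubini's theorem. ∎

*Proof of Theorem 2.* By Lemma 5(i), (ii) and a greedy choice, w.h.p. there are $d^{a/\beta+\delta/2}$ rows of degree $k$ with pairwise disjoint neighborhoods. Condition on such a pattern and put $t=d^{-1/\beta-\delta/(4a)}$.

For each of these rows $i$, let $z_i$ be a unit vector orthogonal to the labels of its first $r-1$ neighbors. Consider the event that $|z_i\cdot v_j|\le t$ for the other $a$ neighbors $j$, and that $|u_i-z_i|\le c_1$, where $c_1$ is a small constant. These events are independent and have probability at least $ct^a$. Since $d^{a/\beta+\delta/2}t^a\to\infty$, w.h.p. one of them occurs. For that row, write $z=z_i$ and define the feasible matrix
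$$X=(U-e_iz^T)V^T+P_\Omega(e_iz^TV^T).$$
The second summand is supported on one row and has norm at most $\sqrt a\,t$. Its contribution to $\|X\|_{S_p}^p$ is therefore $O(t^p)=o(d^{p-1})$.

Let $N=V^TV$ and $f(M)=\operatorname{tr}[(N^{1/2}MN^{1/2})^{p/2}]$, so that $\|\hat UV^T\|_{S_p}^p=f(\hat U^T\hat U)$ for all $\hat U$. The function $f$ is concave on the positive semidefinite cone. By (3), its gradient at $U^TU$ is $d^{p-1}(P+o(1))$, where $P=\frac p2|\Sigma|^{p-2}\succ0$. Concavity and subadditivity give
$$\|X\|_{S_p}^p\le\|X_0\|_{S_p}^p+d^{p-1}\big(z^TPz-2z^TPu_i+o(1)\big).$$
The bracket is at most $-\sigma_{\min}(P)+2c_1\|P\|+o(1)$, which is negative for small $c_1$. ∎

### 4.3 The core and its complement

From now on, $\lambda\to\infty$ and $\lambda=O(\log d)$. We set $\zeta=\lambda^{-1/10}$ and write $s\lesssim t$ for $s\le C(\log\lambda)^Ct$.

For $\ell\in[r]$, the $\ell$-th *class* consists of the vertices $y$ with $|g_y-e_\ell|\le1/(2\sqrt r)$. For every unit vector $z$, there is a class on which $|z\cdot g_y|\ge1/(2\sqrt r)$. Fix $\gamma>0$ so small that w.h.p. each class contains at least $4\gamma d$ rows and $4\gamma d$ columns. Call this event $\mathcal E$.

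A vertex $x$ is *exceptional* if $|g_x|>\log\lambda$, if $\deg x>20\lambda$, or if it has fewer than $\gamma\lambda$ neighbors in some class. A vertex set is *suspect* if at least half of its vertices are exceptional.

Start from the set of exceptional vertices, and repeatedly add any vertex with at least three neighbors in the current set. Let $B$ be the final set. Its complement $\mathcal C$ is the *core*, and the components of the graph induced on $B$ are the *clusters*. A tree in $\Omega$ is *clean* if it is induced and no outside vertex has two neighbors in it.

The following lemmas are proved in Appendix B.

**Lemma 7.** *Let $\pi=\exp(-c\log^2\lambda)$ with $c$ small enough. For every fixed set $T$ of $s\le d/\lambda^5$ vertices and every set $F$ of at most $s+1$ positions,*
$$\mathbb P(\mathcal E\text{ holds and }T\text{ is suspect}\mid F\subset\Omega)\le\pi^s.$$

**Lemma 8.** *The following hold w.h.p.*

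*(i) $|B|\le d/\lambda^5$, and every cluster is a suspect clean tree.*

*(ii) The matrix with entries $\mathbf 1_{(i,j)\in\Omega}-q$, restricted to the rows and columns in $\mathcal C$, has spectral norm at most $\zeta\lambda$.*

By Cayley's formula and Lemma 6(i), the sum over rooted trees with $s\le d$ vertices satisfies
$$\sum_{(T,x):\,|T|=s}\mathbb P(T\subset\Omega)\le\binom{2d}{s}s^{s-1}(2q)^{s-1}\le d(C\lambda)^s.\tag{4}$$

### 4.4 Stability on the core

This subsection is deterministic. We assume (3) and the conclusions of Lemma 8, and fix a feasible $X$ with $\|X\|_{S_p}\le\|X_0\|_{S_p}$. Write $X=L+E$, where $L$ is a rank-$r$ truncation of its singular value decomposition, and set $\varepsilon=\|E\|_{S_1}/d$.

Given a factorization $L=(U+H_U)(V+H_V)^T$, let $h_x$ be the row of $H_U$ or $H_V$ belonging to the vertex $x$. Write $h_x=|h_x|z_x$ with $|z_x|=1$, and put
$$w_x=\min\{|h_x|,1\},\qquad\mu=\frac1d\sum_{x\in\mathcal C}w_x.$$
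On an edge $xy$, feasibility reads $h_x\cdot g_y+g_x\cdot h_y+h_x\cdot h_y=-E_{xy}$, where $E_{xy}$ is the entry of $E$ on that edge. It implies
$$w_x|z_x\cdot g_y|\le|E_{xy}|+n_xn_yw_y.\tag{5}$$
Indeed, (5) is trivial if $|h_y|\ge1$. Otherwise it follows after division by $\max\{1,|h_x|\}$.

**Lemma 9.** *We have $\varepsilon\lesssim\zeta$ and $\|X-X_0\|_F\lesssim\sqrt\zeta\,d$. Moreover, $L$ has a factorization with $\mu\lesssim\sqrt\zeta$.*

*Proof.* The matrix $H=X-X_0$ vanishes on $\Omega$ and satisfies $\|H\|_{S_1}\le Cd$. For vectors $b,b'$ supported on the core, Lemma 8(ii) gives
$$|b^THb'|=\Big|\sum_{i,j}b_ib'_j\big(1-q^{-1}\mathbf 1_{(i,j)\in\Omega}\big)H_{ij}\Big|\le\zeta d\,\|b\|_\infty\|b'\|_\infty\|H\|_{S_1}.$$
Core labels are bounded by $\log\lambda$. By (3) and the Cauchy–Schwarz inequality, $\sum_{x\in B}|g_x|^2\le Cd/\lambda^2$. Hence $\|U^THV\|\lesssim\zeta d^2$.

Compressing $X$ to the column and row spaces of $X_0$ now shows $\sigma_j(X_0)-\sigma_j(X)\lesssim\zeta d$ for $j\le r$. These $\sigma_j(X_0)$ are of order $d$. Therefore $\|X\|_{S_p}^p\le\|X_0\|_{S_p}^p$ forces
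$$\|E\|_{S_p}^p\lesssim\zeta d^p\qquad\text{and}\qquad|\sigma_j(X)-\sigma_j(X_0)|\lesssim\zeta d\quad(j\le r).$$
It follows that $\varepsilon\lesssim\zeta$ and
$$\|H\|_F^2=\|X\|_F^2-\|X_0\|_F^2-2\operatorname{tr}(U^THV)\lesssim\zeta d^2.$$

Put $H_U=(L-X_0)V(V^TV)^{-1}$, so that $\|H_U\|_F\lesssim\sqrt{\zeta d}$. The matrix $U+H_U=LV(V^TV)^{-1}$ has smallest singular value at least $c\sqrt d$, so it spans the column space of $L$. This yields a factorization. From $(U+H_U)H_V^T=L-X_0-H_UV^T$ we obtain $\|H_V\|_F\lesssim\sqrt{\zeta d}$, and thus $\mu\lesssim\sqrt\zeta$. ∎

The next estimate is linear in $E$ and has no additive error, which is what exact recovery requires.

**Lemma 10.** *The infimum $\mu_*$ of $\mu$ over all factorizations of $L$ satisfies $\mu_*\lesssim\varepsilon$.*

*Proof.* Assume $\mu_*>0$, and fix a factorization with $\mu\le2\mu_*\lesssim\sqrt\zeta$.

*Step 1: large errors.* For $x\in\mathcal C$, let $R_x$ be the sum of $|E_{xy}|$ over its core neighbors. By (2), $\sum_{x\in\mathcal C}R_x\le40\lambda d\varepsilon$.

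A core vertex $x$ has at most two neighbors in $B$. We apply (5) to the class associated with $z_x$. At least $\gamma\lambda/2$ core neighbors $y$ then satisfy
$$w_x\le K(|E_{xy}|+w_y),\qquad K=6\sqrt r\,(1+\log\lambda).$$
Let $S_t=\{x\in\mathcal C:w_x>t\}$. Every $x\in S_{2Kt}$ has $R_x\ge\gamma\lambda t/4$ or has at least $\gamma\lambda/4$ neighbors in $S_t$. For $t\ge8\mu/\gamma$, we have $q|S_t|\le\gamma\lambda/8$. Lemma 8(ii) then bounds the number of vertices of the second kind by $C\zeta^2|S_t|$, so
$$|S_{2Kt}|\le\#\{x\in\mathcal C:R_x\ge\gamma\lambda t/4\}+C\zeta^2|S_t|.$$
Put $\tau=32K\mu/\gamma$ and $S=S_\tau$. Integration over $t\ge8\mu/\gamma$ yields
$$\sum_{x\in S}w_x\le2\int_{\tau/2}^\infty|S_t|\,dt\lesssim d(\varepsilon+\zeta^2\mu).\tag{6}$$

If $|S|\ge c_0d$ for a small constant $c_0$, then (6) gives $\mu\lesssim\varepsilon$ and we are done. Otherwise, let a bar denote restriction to $\mathcal C\setminus S$. By (3), $\bar U$ and $\bar V$ have smallest singular values at least $c\sqrt d$. Since $\tau<1$, we also have $|h_x|\lesssim\mu$ on $\mathcal C\setminus S$.

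*Step 2: small errors.* The restriction of $L-X_0$ is
$$Y=\bar H_U\bar V^T+\bar U\bar H_V^T+\bar H_U\bar H_V^T.$$
Its entries are $\lesssim\mu$ in absolute value. Its entrywise square is a sum of $9r^2$ matrices $bb'^T$ with $\|b\|_\infty\|b'\|_\infty\lesssim\mu^2$. We apply Lemma 8(ii) to each of them, and then use (2) and $Y=-E$ on $\Omega$:
$$q\|Y\|_F^2\lesssim\|P_\Omega Y\|_F^2+\zeta\lambda d\mu^2\lesssim\lambda d(\mu\varepsilon+\zeta\mu^2).$$
Let $\xi=\sqrt{\mu\varepsilon}+\sqrt\zeta\,\mu$. Since $\|\bar H_U\bar H_V^T\|_F\lesssim d\mu^2\lesssim d\xi$, we obtain
$$\|\bar H_U\bar V^T+\bar U\bar H_V^T\|_F\lesssim d\xi.\tag{7}$$
Set $Z=-\bar H_V^T\bar V(\bar V^T\bar V)^{-1}$, so that $\|Z\|\lesssim\mu$. Multiplying the matrix in (7) by $\bar V(\bar V^T\bar V)^{-1}$ gives $\|\bar H_U-\bar UZ\|_F\lesssim\sqrt d\,\xi$. Substituting this into (7) gives $\|\bar H_V+\bar VZ^T\|_F\lesssim\sqrt d\,\xi$.

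*Step 3: a new factorization.* Multiply the two factors of $L$ on the right by $(\mathbf I_r+Z)^{-1}$ and $(\mathbf I_r+Z)^T$, respectively. The new errors are
$$H_U'=(H_U-UZ)(\mathbf I_r+Z)^{-1},\qquad H_V'=H_V+VZ^T+H_VZ^T.$$
By Step 2, $\sum_{x\in\mathcal C\setminus S}w_x'\lesssim d\xi$. On $S$, we have $w_x'\lesssim w_x+\mu\lesssim w_x$. Together with (6), this gives
$$\mu/2\le\mu_*\lesssim\sqrt{\mu\varepsilon}+\sqrt\zeta\,\mu+\varepsilon.$$
Since $\sqrt\zeta(\log\lambda)^C\to0$, the middle term can be absorbed, and $\mu\lesssim\varepsilon$. ∎

### 4.5 Error propagation in the clusters

We now assume the hypotheses of Theorem 3. Fix an integer $D>k+\beta$, and call a vertex *low* if its degree is at most $D$. If $k>r$, all vertices are called *eligible*. If $k=r$, only those that are not low are eligible. The following property holds w.h.p.:

**(P)** Every low vertex has at least $k$ eligible neighbors, and every other vertex has at least $D$. Every eligible vertex has at least $r+1$ eligible neighbors.

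For $k>r$, this is immediate. For $k=r$, it suffices that no two low vertices are within distance two. Apply Lemma 6(ii) with $F$ a connecting path and $Q$ the remaining positions incident to its ends. The expected number of such pairs is at most $Cd\lambda^2e^{-(2-o(1))\lambda}$. This tends to zero because $\lambda\ge(\frac12+\delta)\log d$.

Assume (P), and let $T$ be a clean tree with root $x$. We grow a tree $T^+$ from $x$, always choosing as children the eligible neighbors of smallest index other than the parent:

- The root receives $\kappa$ children, where $\kappa=k$ if $x$ is low and $\kappa=D$ otherwise.
- Every other vertex of $T$ that is reached receives $r$ children.
- Vertices outside $T$ are leaves.

Since $T$ is clean, no vertex is reached twice. The tree $T^+$ has $O(|T|)$ vertices and depends only on $(\Omega,T,x)$.

For an inner vertex $y\ne x$, let $G_y\in\mathbb R^{r\times r}$ have the labels of its children as rows, and put $s_y=\min\{1,\sigma_{\min}(G_y)\}$. For $y\ne x$, let $b_y$ be the product of $s_{y'}$ over the inner vertices $y'$ of the subtree rooted at $y$. Let $W\in\mathbb R^{\kappa\times r}$ have the rows $b_yg_y^T$, where $y$ runs over the children of $x$. Define
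$$M=\prod_{y\in T^+}2\sqrt D\,n_y^2,\qquad A(T,x)=\frac{|T|\,n_x^{2/p}M}{\sigma_{\min}(W)}.$$
We set $A(T,x)=0$ if (P) fails or $T$ is not a clean tree of $\Omega$.

**Lemma 11.** *Assume (P), and let $T$ be a clean tree with root $x$.*

*(i) In the setting of Section 4.4, let $\omega_T$ be the largest $|E_{yy'}|$ on an edge meeting $T$, plus the largest $w_y$ at an outside neighbor of $T$. Then*
$$n_x^2w_x\le\big(A(T,x)\,\omega_T/|T|\big)^p.$$

*(ii) For $0<\alpha<\kappa-r+1$, we have $\mathbb E[A(T,x)^\alpha\mid\Omega]\le C_\alpha^{|T|}$.*

The exponent in (ii) is the one that a single vertex with $\kappa$ exactly known neighbors would have. The rest of the cluster affects only the constant. This is why the upper and lower bounds match.

*Proof.* (i) Let $M_y$ be the part of the product $M$ over the subtree rooted at $y$. We claim that every $y\ne x$, with parent $y^\circ$, satisfies
$$\omega_T+n_{y^\circ}n_yw_y\le n_{y^\circ}M_y\omega_T/b_y.$$
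For a leaf, this follows from $w_y\le\omega_T$. For an inner vertex, (5) and the claim for its children $y'$ give
$$w_y\le\frac{\sqrt r}{s_y}\max_{y'}\frac{n_yM_{y'}\omega_T}{b_{y'}}\le\frac{\sqrt r\,n_y\omega_T}{b_y}\prod_{y'}M_{y'},$$
which implies the claim for $y$.

At the root, (5) now gives $w_x|z_x\cdot b_yg_y|\le n_xM_y\omega_T$ for every child $y$. Thus $w_x\sigma_{\min}(W)\le M\omega_T$. The assertion follows from $w_x\le w_x^p$.

(ii) Choose a set $J$ of $r-1$ rows of $W$ spanning the largest $(r-1)$-dimensional volume. By the Cauchy–Binet formula, this volume is at least $c\,\sigma_1(W)\cdots\sigma_{r-1}(W)$, while any $r$ rows span a volume of at most $\sigma_1(W)\cdots\sigma_r(W)$. Every other row therefore lies within distance $C\sigma_{\min}(W)$ of the span of the rows in $J$.

Let $\nu_J$ be a unit normal to the labels $g_y$, $y\in J$. Conditionally on $\Omega$, we obtain
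$$\mathbb P(\sigma_{\min}(W)\le t)\le\sum_{|J|=r-1}\mathbb P\big(b_y|\nu_J\cdot g_y|\le Ct\text{ for all children }y\notin J\text{ of }x\big).\tag{8}$$
The same argument applied to $G_y$ gives $\mathbb P(s_y\le t)\le Ct$. Hence $\mathbb Es_y^{-\theta}\le C_\theta$ for $0<\theta<1$.

Different vertices have disjoint sets of children. The $s_y$ are therefore independent of each other and of the labels of the root's children. Given the labels in $J$, the $\kappa-r+1$ conditions in (8) are independent. By Markov's inequality, each has probability at most $C_\theta t^\theta\,\mathbb Eb_y^{-\theta}$. Thus (8) is at most $C_\theta^{|T|}t^{\theta(\kappa-r+1)}$.

Since $\theta<1$ is arbitrary, each moment of $1/\sigma_{\min}(W)$ of order below $\kappa-r+1$ is at most $C^{|T|}$. Every fixed moment of $|T|n_x^{2/p}M$ is also at most $C^{|T|}$. Hölder's inequality concludes the proof. ∎

For $x\in B$, let $T(x)$ be its cluster and put $A_x=A(T(x),x)$.

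**Lemma 12.** *Under the hypotheses of Theorem 3, w.h.p. $\sum_{x\in B}A_x^\beta\le d/\lambda$.*

*Proof.* By Lemma 8(i), it suffices to bound the sum over all suspect rooted trees with at most $d/\lambda^5$ vertices, on the event $\mathcal E$. We treat low and non-low roots separately. For either type, let $\Xi_\alpha$ be the sum of $A(T,x)^\alpha$ over these trees, multiplied by $\mathbf 1_{\mathcal E}$.

Let $\psi$ bound the probability that the root has the given type, conditionally on $T\subset\Omega$. We may always take $\psi=1$. For low roots, Lemma 6(ii) allows $\psi=e^{-(1-o(1))\lambda}$.

Let $0<\alpha<\alpha'<\kappa-r+1$. The type of the root depends only on $\Omega$. Thus Hölder's inequality, Lemmas 7 and 11(ii), and (4) give
$$\mathbb E\,\Xi_\alpha\le\sum_{s\ge1}d(C\lambda)^s\,(\psi C^s)^{\alpha/\alpha'}\,\pi^{s(1-\alpha/\alpha')}\le\frac d{\lambda^2}\,\psi^{\alpha/\alpha'}.\tag{9}$$
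The last step uses that $\pi$ decays faster than every power of $\lambda$.

For non-low roots, we can take $\alpha=\beta$ by the choice of $D$, and Markov's inequality gives $\Xi_\beta\le d/(2\lambda)$ w.h.p. The same holds for low roots if $\beta<a$.

It remains to treat low roots when $\beta\ge a$. Then we are in case (ii) of the theorem, so $\lambda\ge(1-a/\beta+\delta)\log d$. For $\alpha<a$ close enough to $a$, (9) is at most $d^{a/\beta-\delta/2}$. Hence w.h.p.
$$\Xi_\beta\le\Xi_\alpha^{\beta/\alpha}\le d^{(a/\beta-\delta/3)\beta/\alpha}\le d^{a/\alpha-\delta/3}.$$
This is at most $d/(2\lambda)$ if $\alpha$ is close enough to $a$. ∎

### 4.6 Exact recovery

*Proof of Theorem 3.* We work on the event that (3), (P) and the conclusions of Lemmas 8 and 12 hold. Let $X=L+E$ be as in Section 4.4. For a factorization of $L$, put $\Gamma=\sum_xn_x^2w_x$.

We first bound the possible decrease of the objective. Distinguishing the cases $|h_x|\le1$ and $|h_x|>1$ shows
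$$(g_x+h_x)(g_x+h_x)^T\succeq g_xg_x^T-2n_x^2w_x\mathbf I_r.$$
By (3), the Gram matrices of the two factors of $L$ dominate $\vartheta U^TU$ and $\vartheta V^TV$, where $\vartheta=\max\{0,1-C\Gamma/d\}$. Hence $\sigma_j(L)\ge\vartheta\sigma_j(X_0)$ for all $j$. Since $\vartheta^p\ge\vartheta$,
$$(d\varepsilon)^p\le\|E\|_{S_p}^p\le\|X_0\|_{S_p}^p-\|L\|_{S_p}^p\le Cd^{p-1}\Gamma.\tag{10}$$

We next bound $\Gamma$. For each cluster $T$, choose an edge attaining the first maximum in $\omega_T$. A core vertex has at most two neighbors in $B$, so these edges form a graph of maximal degree at most two. For the same reason, each core vertex is an outside neighbor of at most two clusters. By (2), $\sum_T\omega_T\le2d(\varepsilon+\mu)$. Lemma 11(i), Hölder's inequality and Lemma 12 give
$$\sum_{x\in B}n_x^2w_x\le\Big(\sum_T\omega_T\Big)^p\Big(\sum_{x\in B}A_x^\beta\Big)^{1-p}\le2d\,(\varepsilon+\mu)^p\lambda^{p-1}.$$
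Adding the core, we obtain
$$\Gamma/d\lesssim\mu+(\varepsilon+\mu)^p\lambda^{p-1}.\tag{11}$$

Now let $\mu\to\mu_*$ in (10) and (11). Lemmas 9 and 10 yield
$$\varepsilon^p\lesssim\varepsilon+\varepsilon^p\lambda^{p-1}\lesssim\varepsilon^p\big(\zeta^{1-p}+\lambda^{p-1}\big).$$
The bracket decays like a power of $\lambda$, so $\varepsilon=0$ for large $d$. Then $\mu_*=0$, and by (11) there are factorizations with $\Gamma\to0$. Along them, all $h_x$ tend to zero. Hence $X=L=X_0$. ∎

*Proof of Corollary 4.* Part (i) follows from Theorem 2 and from Theorem 1, applied to the decoder that returns the minimizer of (1) when it is unique.

If (ii) failed, there would be $\rho_n\to\infty$ and increasing dimensions $d_n\ge e^{\rho_n}$ with failure probability above $\delta$. This contradicts Theorem 3(i). ∎

## Appendix A: Proofs of the statements in Section 4.1

In each argument, we modify patterns within $\mathcal A$. We compare the number of modifications of a pattern with the number of ways in which a result can arise. A position is *free* if it is not in the current pattern.

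### A.1 Proof of Lemma 5

(i) Let $N_t$ count the patterns in which a given row has degree $t$, and let $t\ge6\lambda>k$. Move one entry of this row to a free position in its column. At most $2\lambda$ columns have degree above $d/2$, so there are at least $(t-2\lambda)d/2\ge2m$ moves. Each result arises at most $m$ times, and so $N_t\le N_{t-1}/2$. The same holds for columns. By a union bound, w.h.p. all degrees are at most $\Delta=6\lambda+3\log d$.

(ii) Put $n=de^{-\lambda}/\log d$. Let $\mathcal B$ consist of the patterns with maximal degree at most $\Delta$ and at most $n$ rows of degree $k$. Take such a pattern and any row $i$, of degree $k+s$. Move its first $s$ entries to free positions in their columns. There are at least $(d-\Delta)^s$ ways to do so.

The result has at most $n+1$ rows of degree $k$, including $i$. It therefore arises at most $(n+1)\binom ms$ times. Summation over $s$ gives
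$$d\,|\mathcal B|\le(n+1)\,|\mathcal A|\,e^{m/(d-\Delta)}\le2(n+1)e^\lambda|\mathcal A|.$$
Hence $|\mathcal B|/|\mathcal A|\to0$.

(iii) Call an edge *tight* if both its ends have degree $r$. Let $\mathcal B$ consist of the patterns with maximal degree at most $\Delta$ and no tight edge. Take such a pattern and any edge $(i,j)$, with end degrees $r+s$ and $r+t$. Move the first $s$ other entries of row $i$ within their columns. Then move the first $t$ other entries of column $j$ within their rows. There are at least $(d-2\Delta)^{s+t}$ ways to do so.

Only $i$ and $j$ lose degree, and every new edge has an end of degree above $r$. Thus the result has at most $2r$ tight edges, including $(i,j)$, and it arises at most $2r\binom ms\binom mt$ times. Summation over $s$ and $t$ gives
$$\frac{|\mathcal B|}{|\mathcal A|}\le\frac{2r}m\,e^{2m/(d-2\Delta)}\le\frac{Ce^{2\lambda}}{\lambda d}\le\frac C{\log d}.\qquad∎$$

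### A.2 Proof of Lemma 6

Call an edge *removable* if both its ends have degree above $k$. Every pattern has at least $m-2kd$ removable edges. All counts below are over patterns containing $F$.

(i) By induction, it suffices to treat one position $(i,j)\notin F$, with $|F|\le m/2$. We split the patterns containing it into three cases.

- If $(i,j)$ is removable, move it to any free position. This bounds the proportion of such patterns by $m/(d^2-m)$.
- If exactly one end has degree $k$, move the entry to a free position incident to that end. The proportion is at most $2k/(d-k)$.
- If both ends have degree $k$, delete $(i,j)$ and a removable edge outside $F$. Add one previously free position in row $i$ and one in column $j$. There are at least $m(d-k)^2/4$ moves, and each result arises at most $k^2d^2$ times. The proportion is $O(1/m)$.

The three bounds add up to at most $(1+C/\lambda)q$.

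(ii) Let $N_t$ count the patterns with $|\Omega\cap Q|=t$, where $t\le q|Q|\le d$. Moving a removable edge outside $F\cup Q$ into $Q$ shows
$$(t+1)d^2N_{t+1}\ge(m-2kd-2d)(|Q|-t)N_t.$$
Hence $N_t\le\frac{t+1}\nu N_{t+1}$ with $\nu=(1-C/\lambda)q|Q|$.

Put $t_0=\lfloor\theta q|Q|\rfloor$. For each $t\le t_0$, iterate this inequality $\lfloor\nu\rfloor-t_0$ times, and sum over $t$. The probability in question is at most
$$\prod_{t=t_0+1}^{\lfloor\nu\rfloor}\frac t\nu\le\exp\Big(\nu\int_{(t_0+1)/\nu}^1\log s\,ds\Big).$$
Since $\nu\to\infty$ and $(t_0+1)/\nu=\theta+o(1)$, this is the claimed bound. ∎

## Appendix B: Proofs of the statements in Section 4.3

### B.1 Proof of Lemma 7

If $T$ is suspect, then $s'=\lceil s/6\rceil$ of its vertices are exceptional for the same reason. There are at most $3\cdot2^s$ choices of these vertices and the reason, and $|F|\le12s'$.

- The probability that all $s'$ labels exceed $\log\lambda$ in norm is at most $e^{-cs'\log^2\lambda}$.
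- If all $s'$ degrees exceed $20\lambda$, at least $9\lambda s'$ of the at most $s'd$ incident positions outside $F$ are observed. By Lemma 6(i), this has probability at most $(2e/9)^{9\lambda s'}$.
- For the third reason, condition on labels satisfying $\mathcal E$, and choose a deficient class for each vertex in one of $r^{s'}$ ways. Let $Q$ consist of the positions outside $F$ that join a vertex to its chosen class. Then $|Q|\ge4\gamma ds'-s'^2-|F|\ge3\gamma ds'$, whereas $|\Omega\cap Q|\le\gamma\lambda s'\le q|Q|/3$. By Lemma 6(ii), this has probability at most $e^{-c\lambda s'}$.

A union bound finishes the proof. ∎

### B.2 Proof of Lemma 8

(i) By Lemma 7 with $s=1$, w.h.p. there are at most $d/\lambda^6$ exceptional vertices. Also, w.h.p. every nonempty set of $s\le d/\lambda^5$ vertices spans fewer than $3s/2$ edges. Indeed, by Lemma 6(i), the failure probability is at most
$$\sum_s(2ed/s)^s(4sq)^{3s/2}\le\sum_{s\ge1}(C/\lambda)^s=o(1).$$

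Each vertex added in the construction of $B$ brings at least three edges. The construction therefore stops before the set has doubled, and $|B|\le d/\lambda^5$. The same edge count within a cluster shows that each cluster is suspect.

If a cluster is not a clean tree, it has a spanning tree in which two vertices are joined by a further edge or by an outside path of length two. By (4) and Lemmas 6(i) and 7, the probability of this, on $\mathcal E$, is at most
$$\sum_{s\ge1}d(C\lambda)^s\,s^2(2q+8dq^2)\,\pi^s=o(1).$$

(ii) We use the following result of Bilu and Linial [BL06, Lemma 3.3]. Let $G$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$-norm at most $b$. Suppose that $|y^TGy'|\le\alpha|y||y'|$ for all $0/1$-vectors $y,y'$ with disjoint supports, where $0<\alpha\le b$. Then $\|G\|\le C\alpha(1+\log(b/\alpha))$.

For a set $I$ of rows and a set $J$ of columns, put $N(I,J)=|\Omega\cap(I\times J)|$. Let $s$ and $t$ be the smaller and the larger of $|I|$ and $|J|$. Set $\nu=\bar qst\le2\lambda t^2/d$ and $u=\lambda^{3/4}t$. Lemma 6(i) bounds the factorial moment of $N(I,J)$ of order $\lceil u/2\rceil$ by $\nu^{\lceil u/2\rceil}$. Hence
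$$\mathbb P\big(N(I,J)\ge\nu+u\big)\le\Big(1+\frac u{2\nu}\Big)^{-u/2}\le(1+d/t)^{-\sqrt\lambda\,t/8}.$$
For given $t$, there are at most $(1+d/t)^{4t}$ pairs $(I,J)$. So w.h.p. all pairs satisfy
$$-6\lambda^{3/4}d\le N(I,J)-qst\le2\lambda^{3/4}t.\tag{12}$$
Here the lower bound follows from the upper bound for the three complementary rectangles, since $|\Omega|=qd^2$.

Now let $I,J\subset\mathcal C$. We claim that
$$|N(I,J)-qst|\le20\lambda^{7/8}\sqrt{st}.$$
For the upper bound, use (12) if $t\le\lambda^{1/4}s$, and $N(I,J)\le20\lambda s$ otherwise. For the lower bound, use (12) if $\sqrt{st}\ge\lambda^{-1/8}d$, and $N(I,J)\ge0$ otherwise.

Apply the Bilu–Linial lemma to the symmetric dilation of the restricted matrix, with $b=21\lambda$ and $\alpha=20\lambda^{7/8}$. Its norm is at most $C\lambda^{7/8}\log\lambda\le\zeta\lambda$. ∎
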